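# Superlinear Linearization Methods for Variational Conditions without Polyhedrality or Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional variational conditions defined by a $C^1$ function, a $C^2$ constraint map, and arbitrary closed convex sets. We give a method that solves one affine variational inequality per iteration. Its primal iterates converge R-superlinearly when it starts near a solution and multiplier satisfying a stability condition. That condition follows from the hypotheses of Robinson's convergence theorem, and also from a second-order condition alone. It requires no constraint qualification and no error bound for the multipliers. If the derivatives are Lipschitzian, the R-order exceeds one for semialgebraic sets and is at least two for polyhedral sets. If the stability condition holds and the multiplier is unique, Robinson's method needs no modification and its primal iterates converge Q-superlinearly, although its multipliers may converge arbitrarily slowly.

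**Key words:** Degeneracy, Linearization method, Stabilization, Superlinear convergence, Variational condition

## 1. Introduction

This paper concerns the local computation of solutions of the variational condition

$$0\in f(x)+N_S(x), \tag{1.1}$$

in which

$$S=\{x\in P\cap X_0\mid h(x)\in Q\}. \tag{1.2}$$

Throughout, $X_0\subset\mathbb R^n$ is open, $f:X_0\to\mathbb R^n$ is $C^1$, $h:X_0\to\mathbb R^m$ is $C^2$, and $P$ and $Q$ are closed convex sets. Tangent and normal cones are those of [17]. We write $|\cdot|$ for Euclidean and operator norms, and $\Pi_Q$ for the projector on $Q$.

Robinson [16, Theorem 4.3] proved that repeated linearization of (1.1) converges locally and Q-superlinearly. He assumed that $P$ and $Q$ are polyhedral, that the constraints are nondegenerate, that a certain normal map is a homeomorphism, and that $f$ is $C^2$ and $h$ is $C^3$. He also asked how to adapt the method when nondegeneracy fails.

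Much is known about weaker hypotheses. For nonlinear programs, a unique multiplier and second-order sufficiency are enough [2]. This extends to parabolically regular sets if a multiplier mapping is also calm [13]. The stabilized method of Wright [18] and Hager [8] permits nonunique multipliers. Fernández and Solodov [7], whose work is the closest to ours, proved its superlinear convergence under a second-order condition alone for variational problems with finitely many inequality constraints. Izmailov and Solodov [10] treated noncritical multipliers of equality constraints, and Hang and Sarabi [9] treated piecewise linear-quadratic composite problems.

These analyses rest on a Lipschitzian error bound for the variables and multipliers together. Lee and Wright [11] use Hölderian bounds for monotone problems. When $Q$ is not polyhedral, however, neither a second-order condition nor the rest of Robinson's hypotheses yields a bound of either kind, as Section 5 shows.

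We prove superlinear convergence without such a bound. Our hypothesis, called parabolic stability, concerns a solution $x_*$ and one multiplier for it. It holds in Robinson's setting and, for arbitrary $P$ and $Q$, under a second-order condition alone. Under this hypothesis we obtain two local results.

* The main result, Theorem 4.3, treats a stabilized method with a new rule for its parameters. The iterates satisfy $|x_k-x_*|^{1/k}\to0$, which is R-superlinear convergence in the sense of [14]. No constraint qualification is needed.
* Theorem 4.2 shows that if the multiplier is unique, then the original method converges, and its points $x_k$ converge Q-superlinearly.

Section 2 defines the stability property and gives sufficient conditions for it. Section 3 describes the methods, Section 4 proves convergence, and Section 5 gives examples.

## 2. Parabolic stability

Replacing $h(x)$ by $(x,h(x))$ and $Q$ by $P\times Q$, we assume from now on that $P=\mathbb R^n$. This changes neither Robinson's method nor his hypotheses. Put $g(x,q)=f(x)+h_x(x)^Tq$, and consider

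$$g(x,q)=0,\qquad q\in N_Q(h(x)). \tag{2.3}$$

By [17, Theorem 6.14], for $x\in S$ we have $h_x(x)^TN_Q(h(x))\subset N_S(x)$, with equality if $N_Q(h(x))\cap\ker h_x(x)^T=\{0\}$. Thus (2.3) implies (1.1), and the converse holds for some $q$ under that qualification.

Fix a solution $z_*=(x_*,q_*)$ of (2.3). Write $y_*=h(x_*)$, $B=h_x(x_*)$ and $L=g_x(z_*)$. The multiplier set and the critical cone are

$$\Lambda=\{q\in N_Q(y_*)\mid B^Tq=B^Tq_*\},\qquad K=\{w\mid Bw\in T_Q(y_*),\ \langle q_*,Bw\rangle=0\}.$$

We describe perturbations of the linearized system by

$$\ell(w,q)=Lw+B^T(q-q_*),\qquad \Gamma=\{(w,u,q)\mid q\in N_Q(y_*+Bw+u)\}.$$

For $(w,u,q)\in\Gamma$ and $\bar q\in\Lambda$, monotonicity of $N_Q$ gives

$$0\le\langle q-\bar q,Bw+u\rangle=\langle\ell(w,q)-Lw,w\rangle+\langle q-\bar q,u\rangle. \tag{2.4}$$

Our first requirement is the existence of $\kappa>0$, $\rho\in(0,1]$, and a nondecreasing $\varphi\ge0$ with $\varphi(t)\to0$ as $t\downarrow0$, such that

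$$|w|\le\kappa|\ell(w,q)|+\varphi(|u|)\,|u|^{1/2} \tag{2.5}$$

for all $(w,u,q)\in\Gamma$ with $|w|,|u|,|q-q_*|\le\rho$. Square-root estimates are familiar in perturbed optimization [3, Chapter 4]. They suit our purpose because linearizing $h$ causes an error of second order.

About the multipliers we assume nothing further. Define

$$\chi(t)=\sup\{\operatorname{dist}(q,\Lambda)\mid (w,u,q)\in\Gamma,\ |q-q_*|\le\rho,\ |w|+|u|+|\ell(w,q)|\le t\}.$$

Compactness and the closedness of $\Gamma$ show that $\chi(t)\to0$ as $t\downarrow0$.

For comparison, the usual error bound, written for the linearized system, is

$$|w|+\operatorname{dist}(q,\Lambda)\le\kappa(|\ell(w,q)|+|u|)\quad\text{for }(w,u,q)\in\Gamma\text{ near }(0,0,q_*). \tag{2.6}$$

It gives (2.5) with $\varphi(t)=O(t^{1/2})$ and $\chi(t)=O(t)$.

If $Q$ is polyhedral, then (2.5) in turn implies (2.6), with another $\kappa$. Indeed, the solutions $(w,q)$ form a polyhedral multifunction of $(\ell,u)$, and such multifunctions are locally upper Lipschitzian [15]. By (2.5), the value at the origin agrees with $\{0\}\times\Lambda$ near $(0,q_*)$.

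Our second requirement will ensure that the subproblems have solutions. We use the standard properties of the Brouwer degree, as is customary in stability theory [6, Section 2.1 and Chapter 5]. For $\mu>0$ let $Y_\mu=\mu^{-1}(I-\Pi_Q)$. This map is continuous and monotone, and

$$q\in N_Q(y-\mu(q-c))\iff q=Y_\mu(y+\mu c). \tag{2.7}$$

Put $q_\mu(w)=Y_\mu(y_*+Bw+\mu q_*)$ and

$$\Theta_\mu(w,q)=(\ell(w,q),\,q-q_\mu(w)),\qquad \Omega_r=\{(w,q)\mid |w|<r,\ |q-q_*|<r\}.$$

Suppose that (2.5) holds and $\mu\le1$, and let $(w,q)\in\operatorname{cl}\Omega_\rho$ be a zero of $\Theta_\mu$. Applying (2.5) and (2.4) with $u=-\mu(q-q_*)$ and $\bar q=q_*$ gives

$$|w|^2\le\varphi(\mu)^2\mu|q-q_*|,\qquad \mu|q-q_*|^2\le|L|\,|w|^2. \tag{2.8}$$

Hence these zeros tend uniformly to $(0,q_*)$ as $\mu\downarrow0$. By homotopy invariance and excision, for each $r\in(0,\rho]$ the degree $\deg(\Theta_\mu,\Omega_r,0)$ is constant for small $\mu$, and its value does not depend on $r$. We call this value the *index* of $z_*$.

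**DEFINITION 2.1.** The solution $z_*$ is *parabolically stable* if (2.5) holds and its index is not zero.

To state sufficient conditions we need two more objects. The first is the normal map of the linearized problem. With $S_*=\{w\mid y_*+Bw\in Q\}$, it is

$$G(\zeta)=LJ(\zeta)+\zeta-J(\zeta),\qquad J(\zeta)=\Pi_{S_*}(\zeta-f(x_*)).$$

The second is a curvature term. For $\bar q\in\Lambda$, let $\sigma(\bar q,w)$ be the lower limit of $t^{-2}\langle q-\bar q,y-y_*\rangle$ as

$$t\downarrow0,\qquad (y-y_*)/t\to Bw,\qquad q\to\bar q,\qquad q\in N_Q(y).$$

If there are no such sequences, its value is $+\infty$. Monotonicity gives $\sigma\ge0$.

**THEOREM 2.2.** *Each of the following conditions implies that $z_*$ is parabolically stable.*

(a) *$\Lambda=\{q_*\}$, there is $\gamma>0$ with $|G(\zeta)|\ge\gamma|\zeta|$ for small $\zeta$, and $G$ has nonzero degree on small balls about $0$.*

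(b) *There is $\gamma>0$ such that $\langle w,Lw\rangle+\sigma(\bar q,w)\ge\gamma$ for all unit vectors $w\in K$ and all $\bar q\in\Lambda$ near $q_*$.*

(c) *$Q=\{0\}$, and the equations $\ell(w,q)=0$, $Bw=0$ imply $w=0$.*

*Proof.* We start with a test for (2.5). Let $\kappa,\rho_0>0$. Let $D\subset\Gamma$ be a set of triples with $w\ne0$ that includes every triple of $\Gamma$ with $|q-q_*|\le\rho_0$ and $\kappa|\ell(w,q)|<|w|$. Suppose that

$$\text{no sequence in $D$ has $w_k\to0$ and $u_k=O(|w_k|^2)$.} \tag{2.9}$$

Then $|u|/|w|^2\to\infty$ as $w\to0$ in $D$. Choose $\rho\le\min\{\rho_0,1\}$ so that $|w|^2\le|u|$ on the part of $D$ where $|w|\le\rho$. Let $\varphi(t)$ be the supremum of $|w|/|u|^{1/2}$ over the triples in that part with $|u|\le t$, or zero if there are none. Then $\varphi(t)\to0$, and $|w|\le\varphi(|u|)|u|^{1/2}$ on that part of $D$. Thus (2.5) holds.

(a) Uniqueness of the multiplier gives $N_Q(y_*)\cap\ker B^T=\{0\}$. By normalizing and taking limits we obtain two consequences. First, the same equation holds at all points of $Q$ near $y_*$. Second, if $q_k\in N_Q(y_k)$, $y_k\to y_*$ and $B^Tq_k\to B^Tq_*$, then $\{q_k\}$ is bounded and hence tends to $q_*$.

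Apply the normal-cone formula quoted after (2.3) to $S_*$. For each small $\zeta$ it provides $q'$ with

$$q'\in N_Q(y_*+BJ(\zeta)),\qquad \zeta=J(\zeta)+B^T(q'-q_*).$$

Since $|J(\zeta)|\le|\zeta|$, we have $q'\to q_*$ as $\zeta\to0$.

Now let $(w,u,q)\in\Gamma$, and suppose that $\zeta=w+B^T(q-q_*)$ is small. Then $B^T(q-q')=J(\zeta)-w$, so monotonicity of $N_Q$ yields

$$|w-J(\zeta)|^2\le\langle q-q',u\rangle. \tag{2.10}$$

This step uses Minty's parametrization [12] to obtain an estimate of Brøndsted–Rockafellar type [4].

Take $\kappa=2/\gamma$, $\rho_0=1$, and the smallest permitted $D$. Along a sequence violating (2.9) we have $\ell(w_k,q_k)\to0$. Hence $\zeta_k\to0$, and both $q_k$ and $q_k'$ tend to $q_*$. By (2.10), $J(\zeta_k)=w_k+o(|w_k|)$. Therefore

$$\gamma|J(\zeta_k)|\le|G(\zeta_k)|=|\ell(w_k,q_k)+(L-I)(J(\zeta_k)-w_k)|\le(\gamma/2+o(1))|w_k|,$$

which is impossible. This proves (2.5).

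We turn to the index. The map $w\mapsto w+B^T(q_\mu(w)-q_*)$ is continuous, is strongly monotone with modulus one, and fixes $0$. It therefore has a nonexpansive inverse $J_\mu$ on $\mathbb R^n$. Fix $r<\rho$ so small that, for $|\zeta|\le r$, the hypotheses on $G$ apply and $|q'-q_*|<\rho$. For such $\zeta$ put $w=J_\mu(\zeta)$, $q=q_\mu(w)$ and $u=-\mu(q-q_*)$. Then (2.10) gives

$$|J_\mu(\zeta)-J(\zeta)|^2\le\mu|q-q_*|\,(|q'-q_*|-|q-q_*|).$$

It follows that $(w,q)\in\Omega_\rho$ and $|J_\mu(\zeta)-J(\zeta)|\le\mu^{1/2}$. So for small $\mu$ the map $G_\mu=LJ_\mu+I-J_\mu$ has the same nonzero degree as $G$ on $\{|\zeta|<r\}$.

The substitution $(\zeta,v)\mapsto(J_\mu(\zeta),q_\mu(J_\mu(\zeta))+v)$ is a homeomorphism of $\mathbb R^{n+m}$ that turns $\Theta_\mu$ into $(G_\mu(\zeta)+B^Tv,v)$. Hence $\Theta_\mu$ has nonzero degree on the image of $\{|\zeta|<r,\ |v|<1\}$. We have shown that its zeros in this image lie in $\Omega_\rho$. Conversely, by (2.8), for small $\mu$ its zeros in $\Omega_\rho$ lie in the image. Excision now shows that the index is not zero.

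(b) Choose $\rho_0$ so that the hypothesis applies when $|\bar q-q_*|\le\rho_0$. Put $\kappa=2/\gamma$ and $\bar s=|L|+\gamma$. Let $D$ consist of the triples in $\Gamma$ with

$$|q-q_*|\le\rho_0,\qquad |\ell(w,q)|\le\bar s|w|,\qquad \langle\ell(w,q),w\rangle<\gamma|w|^2/2.$$

Suppose that a sequence violates (2.9), and put $t_k=|w_k|$ and $y_k=y_*+Bw_k+u_k$. We may assume that $w_k/t_k\to w$ and $q_k\to\bar q$. Then $\bar q\in\Lambda$ and $(y_k-y_*)/t_k\to Bw\in T_Q(y_*)$.

The inequality $\langle q_k,y_k-y_*\rangle\ge0$ gives $\langle\bar q,Bw\rangle\ge0$, and tangency gives the reverse inequality. As $B^T\bar q=B^Tq_*$, we obtain $w\in K$. Dividing the identity in (2.4) by $t_k^2$ now gives $\sigma(\bar q,w)\le\gamma/2-\langle w,Lw\rangle$, a contradiction. Thus (2.5) holds.

Next replace $L$ by $L+sI$ in $\Theta_\mu$, for $0\le s\le\bar s$. A zero in $\operatorname{cl}\Omega_\rho$ has $\ell(w,q)=-sw$, so its triple lies in $D$ unless $w=0$. It also satisfies

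$$\mu|q-q_*|^2+\langle w,(L+sI)w\rangle\le0.$$

Hence (2.8) holds throughout this homotopy, and for small $\mu$ the degree is unchanged.

At $s=\bar s$, deform $B$ linearly to zero in both components of the map. The last inequality still holds, by monotonicity, so $(0,q_*)$ is the only zero. The final map is $((L+\bar sI)w,q-q_*)$, which has degree one.

(c) Here $u=-Bw$ on $\Gamma$, so linear algebra gives $|w|\le\kappa(|\ell(w,q)|+|u|)$ for some $\kappa$. The map $\Theta_\mu$ is affine and vanishes at $(0,q_*)$. For small $\mu$ it has no zero on the boundary of $\Omega_\rho$. It is therefore nonsingular, and its degree is $\pm1$. □

Condition (a) includes the hypotheses of [16]. Nondegeneracy means that $B\mathbb R^n+\operatorname{lin}T_Q(y_*)=\mathbb R^m$, where $\operatorname{lin}$ denotes the lineality space. At a solution of (1.1), this implies that the multiplier exists and is unique. For polyhedral $Q$ we have $J=\Pi_K$ near $0$ [6, Theorem 4.1.1], so $G$ agrees there with the normal map $L_K$ of [16]. If this positively homogeneous map is a homeomorphism, it has the required growth and degree $\pm1$.

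Condition (c) is the noncriticality condition of [10].

Since $\sigma\ge0$, condition (b) holds for every closed convex $Q$ if

$$\langle w,Lw\rangle>0\qquad\text{for all }w\in K\setminus\{0\}. \tag{2.11}$$

For inequality constraints this is the condition of [7].

Condition (b) also includes the weaker second-order condition used for $C^2$-cone reducible sets, such as the semidefinite cone [3]. Suppose that $Q=\Xi^{-1}(Z)$ near $y_*$, where $Z$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(y_*)=0$, and $\Xi'(y_*)$ is surjective. Each $q\in N_Q(y)$ then equals $\Xi'(y)^T\lambda$, where $\lambda\in N_Z(\Xi(y))$ depends continuously on $(y,q)$. Let $\bar\lambda$ and $\lambda_*$ correspond to $\bar q$ and $q_*$. Taylor's formula gives

$$\langle q-\bar q,y-y_*\rangle=\langle\lambda-\bar\lambda,\Xi(y)\rangle+\tfrac12\langle\lambda+\bar\lambda,\Xi''(y_*)[y-y_*]^2\rangle+o(|y-y_*|^2).$$

The first term on the right is nonnegative, so $\sigma(\bar q,w)\ge\langle\bar\lambda,\Xi''(y_*)[Bw]^2\rangle$. By continuity, (b) holds whenever $\langle w,Lw\rangle+\langle\lambda_*,\Xi''(y_*)[Bw]^2\rangle$ is positive on $K\setminus\{0\}$.

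## 3. The linearization methods

Given a point $x'$, a multiplier estimate $c$, and $\mu\ge0$, let $\mathrm{VI}(x',c,\mu)$ be the problem of finding $(x,q)$ with

$$\begin{aligned}
0&=f(x')+g_x(x',c)(x-x')+h_x(x')^Tq,\\
q&\in N_Q\big(h(x')+h_x(x')(x-x')-\mu(q-c)\big).
\end{aligned} \tag{3.12}$$

For $\mu=0$ this is the subproblem of [16], written with its multiplier. The *unmodified method* takes $(x_{k+1},q_{k+1})$ to be a solution of $\mathrm{VI}(x_k,q_k,0)$.

For $\mu>0$, (3.12) is the stabilized subproblem of [18, 8, 7], with a general set $Q$. If we call the argument of $N_Q$ $y$ and eliminate $q$, it becomes an affine variational inequality in $(x,y)$ over $\mathbb R^n\times Q$.

The customary choices are the latest multiplier for $c$ and a residual for $\mu$. An error bound then makes the changes in the multiplier summable, which keeps the multipliers near $q_*$. We have no such bound, so we impose summable limits on these changes. Because we cannot tell whether an estimate is accurate enough for the next limit, we retain earlier estimates and return to them when necessary.

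Define the tolerances

$$\Delta_j=2^{-2^j-j},\qquad\text{so that}\qquad \Delta_{j+1}=2^{j-1}\Delta_j^2\le\Delta_j/2. \tag{3.13}$$

The *stabilized method* maintains a point $x_k$, a parameter $\mu_k$, an integer *level* $j_k$, and a list $c_0,\dots,c_{j_k}$ of multiplier estimates. We write $q_k$ for the entry $c_{j_k}$ at the start of iteration $k$.

*Initialization.* Given $z_0=(x_0,q_0)$, put

$$\mu_0=|g(x_0,q_0)|+|h(x_0)-\Pi_Q(h(x_0)+q_0)|.$$

Stop if $\mu_0=0$. Otherwise let $j_0$ be the largest $j$ with $\Delta_j\ge\mu_0$, and set $c_0=\dots=c_{j_0}=q_0$.

*Iteration $k$.* Write $j=j_k$. Find a solution $(x,q)$ of $\mathrm{VI}(x_k,c_j,\mu_k)$, and test whether

$$|x-x_k|^2\le\Delta_j\mu_k\qquad\text{and}\qquad|q-c_j|\le\Delta_j. \tag{3.14}$$

* If so, *accept*: set $x_{k+1}=x$, $\mu_{k+1}=\Delta_j\mu_k$, $c_{j+1}=q$ and $j_{k+1}=j+1$.
* If not, *reject*: set $x_{k+1}=x_k$, $\mu_{k+1}=\mu_k$ and $j_{k+1}=j-1$, and discard $c_j$.

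The method uses no constants of the problem, and a rejection requires no new function evaluations. Making multiplier updates conditional on a test is a familiar device in augmented Lagrangian methods [5]. Here an accepted update can later be withdrawn. As in the finite-injury arguments of recursion theory, we shall show that each entry of the list changes only finitely often.

## 4. Convergence analysis

We first estimate the solutions of one subproblem. We then apply the estimates to the unmodified method, and finally to the stabilized method.

**THEOREM 4.1.** *Let $z_*$ be parabolically stable. There exist $r\in(0,\rho]$, $t_0\in(0,1]$, $M\ge1$, and a nondecreasing $\varepsilon:[0,t_0]\to[0,1]$ with $\varepsilon(t)\to0$ as $t\downarrow0$, for which the following holds. Put*

$$U=\{(x,q)\mid |x-x_*|\le r,\ |q-q_*|\le r\}.$$

*Let $e=|x'-x_*|$, and suppose that $\mu\ge0$, $e+2\sqrt\mu<t_0$ and $|c-q_*|\le r/4$. For a solution $(x,q)\in U$ of $\mathrm{VI}(x',c,\mu)$, write*

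$$p=|q-c|,\qquad t=e+\sqrt{\mu p},\qquad R=(Mp+\varepsilon(t))e+\varepsilon(t)\sqrt{\mu p}.$$

*Then*

$$|x-x_*|\le R,\qquad \operatorname{dist}(q,\Lambda)\le\chi(R), \tag{4.15}$$

*and, if $\mu>0$,*

$$p\le\max\{2\operatorname{dist}(c,\Lambda),\ M(e^2/\mu+\varepsilon(t)^2)\}. \tag{4.16}$$

*A solution in $U$ exists if $\mu>0$ and $Me^2\le r\mu/4$. One also exists if $\Lambda=\{q_*\}$.*

*Proof.* Let $A\ge1$ bound $|h_{xx}|$ near $x_*$. Let $\omega(s)$ be the supremum of $|g_x(x,q)-g_x(\tilde x,q)|$ for $x$ and $\tilde x$ within $s$ of $x_*$ and $|q-q_*|\le1$. Then $\omega(s)\to0$ as $s\downarrow0$.

Choose $r\le\rho$ with $\kappa Ar\le1/2$. Below, $C$ denotes constants independent of the subproblem and its solution, and we decrease $t_0$ finitely many times. Note that $p\le2$, so $t<t_0$.

Put $w=x-x_*$ and $w'=x'-x_*$. Since $g(x_*,q)=B^T(q-q_*)$, the equation in (3.12) can be written as

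$$-\ell(w,q)=[g(x',q)-g(x_*,q)-g_x(x',q)w']+[g_x(x',q)-g_x(x',c)]w'+[g_x(x',c)-L]w.$$

Consequently

$$|\ell(w,q)|\le(\omega(e)+Ap)e+(\omega(e)+Ar/4)|w|. \tag{4.17}$$

Let $b=h(x')+h_x(x')(w-w')-y_*-Bw$. The inclusion in (3.12) says that $(w,u,q)\in\Gamma$, where

$$u=b-\mu(q-c),\qquad |b|\le Ae(e+|w|). \tag{4.18}$$

Thus $|u|\le Ct\le\rho$ and $|u|^{1/2}\le\sqrt A\,(e+|w|)+\sqrt{\mu p}$.

Insert these bounds in (2.5). For small $t_0$, the total coefficient of $|w|$ on the right is at most $1/2$. Hence

$$|w|\le C\big(p+\omega(e)+\varphi(|u|)\big)e+C\varphi(|u|)\sqrt{\mu p}.$$

In particular $|w|\le Ct$, so (4.18) gives $|u|\le Ct^2$. Using (4.17) and (4.18) once more, we find that

$$|w|+|u|+|\ell(w,q)|\le R \tag{4.19}$$

for a suitable $M$ and for

$$\varepsilon(t)=C\big(t+\omega(t)+\varphi(Ct^2)\big). \tag{4.20}$$

This proves (4.15).

To prove (4.16), we may assume that $p>2\operatorname{dist}(c,\Lambda)$ and $p>\varepsilon(t)^2$. Let $\bar q=\Pi_\Lambda(c)$. Then $\langle q-\bar q,q-c\rangle\ge p^2/2$ and $|q-\bar q|\le3p/2$. From (2.4), (4.18) and (4.19),

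$$\mu p^2/2\le(|\ell(w,q)|+|L||w|)|w|+\tfrac32p|b|\le C(R^2+pe^2).$$

Since $\varepsilon(t)^2<p\le2$, we have $R^2\le Cp(e^2+\varepsilon(t)^2\mu)$. Dividing by $\mu p$ proves (4.16) after an increase of $M$. Such an increase preserves (4.15).

It remains to prove existence. We have $R\le(2M+1)t$. Decrease $t_0$ so that $R<r$, $\chi(R)<r$ and $M\varepsilon(t_0)^2\le r/4$ always hold, and so that $\deg(\Theta_\mu,\Omega_r,0)\ne0$ for $0<\mu\le t_0^2$.

For $\mu>0$ consider the problems

$$\mathrm{VI}(x_*+sw',\ q_*+s(c-q_*),\ \mu),\qquad 0\le s\le1.$$

By (2.7) they form a continuous homotopy of equations in $(w,q)$, starting at $\Theta_\mu=0$. The estimates already proved apply to each of them.

Any solution in $U$ has $|w|<r$. If $Me^2\le r\mu/4$, then (4.16) gives $|q-q_*|\le3r/4$. If $\Lambda=\{q_*\}$, then (4.15) gives $|q-q_*|<r$. In either case no solution meets the boundary of $U$, so there is a solution at $s=1$.

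Finally, if $\Lambda=\{q_*\}$, a cluster point of these solutions as $\mu\downarrow0$ solves the problem with $\mu=0$. □

With a unique multiplier, (4.15) forces $p$ to be small, and no stabilization is needed.

**THEOREM 4.2.** *Let $z_*$ be parabolically stable and let $\Lambda=\{q_*\}$. If $z_0$ is sufficiently close to $z_*$, every subproblem of the unmodified method has a solution in $U$. For any choice of these solutions, $z_k=(x_k,q_k)$ converges to $z_*$ and*

$$|x_{k+1}-x_*|=o(|x_k-x_*|).$$

*If (2.6) holds, in particular if $Q$ is polyhedral, then $|z_{k+1}-z_*|=o(|x_k-x_*|)$.*

*Proof.* Let $\eta=\min\{r/4,1/(8M)\}$. Choose $\bar e\in(0,t_0)$ with $\chi((2M+1)\bar e)\le\eta$ and $\varepsilon(\bar e)\le1/4$. Suppose that $e_k=|x_k-x_*|\le\bar e$ and $|q_k-q_*|\le\eta$. By Theorem 4.1 a next iterate exists, and any such iterate satisfies

$$e_{k+1}\le R_k=(M|q_{k+1}-q_k|+\varepsilon(e_k))e_k,\qquad |q_{k+1}-q_*|\le\chi(R_k)\le\eta.$$

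It follows that $R_k\le e_k/2$. By induction the sequence is defined, $R_k\to0$, and $z_k\to z_*$. The formula for $R_k$ now gives $R_k=o(e_k)$. Under (2.6) we also have $|q_{k+1}-q_*|=O(R_k)$, by (4.19). □

This contains the existence and rate assertions of [16, Theorem 4.3]. Under our weaker hypotheses we do not assert that the iterates are unique.

The main theorem removes the restriction on $\Lambda$.

**THEOREM 4.3.** *Let $f$ be $C^1$, let $h$ be $C^2$, let $Q$ be closed and convex, and let $z_*$ be a parabolically stable solution of (2.3). There is a neighborhood $U$ of $z_*$ such that the following holds for all $z_0$ sufficiently close to $z_*$.*

*If $\mu_0=0$, then $x_0=x_*$. Otherwise the stabilized method is defined and every subproblem has a solution in $U$. For any choice of these solutions, $q_k$ converges to a point of $\Lambda$, and*

$$|x_k-x_*|^2\le\mu_k,\qquad \mu_k^{1/k}\to0.$$

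*Here $k$ counts all subproblems, accepted or rejected.*

*If also $f_x$ and $h_{xx}$ are Lipschitzian near $x_*$, the following estimates hold for some $\alpha>0$ and all large $k$.*

(a) *If $Q$ is semialgebraic, then $|x_k-x_*|\le\exp(-\alpha\tau^k)$ for some $\tau>1$.*

(b) *If (2.6) holds, in particular if $Q$ is polyhedral, then $|x_k-x_*|\le\exp(-\alpha2^k)$, and only finitely many iterations are rejected.*

*Proof.* Take $U$ and the constants from Theorem 4.1, and write

$$e_k=|x_k-x_*|,\qquad \nu_k=e_k/\sqrt{\mu_k},\qquad \varepsilon_k=\varepsilon(3\sqrt{\mu_k}),\qquad M_1=(2M+2)^2+2.$$

By (3.13) we can fix $i\ge3$ so large that

$$24M^2\Delta_{i-1}\le r,\qquad M_1(36M^2+1)\Delta_{j-1}^2\le\Delta_j\quad(j\ge i). \tag{4.21}$$

Call a level $j\ge i$ *secure at time $k$* if, at the start of iteration $k$,

$$j_k\ge j,\qquad \operatorname{dist}(c_j,\Lambda)\le\Delta_j/2,\qquad \nu_k\le6M\Delta_{j-1},\qquad \varepsilon_k\le\Delta_{j-1}. \tag{4.22}$$

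We shall show that level $i$ is secure initially, that secure levels remain secure, and that arbitrarily high levels become secure.

*The starting point.* Put $y=\Pi_Q(h(x_0)+q_0)$ and $q=q_0+h(x_0)-y$, so that $q\in N_Q(y)$. With $w=x_0-x_*$ and $u=y-y_*-Bw$ we have $(w,u,q)\in\Gamma$. As $z_0\to z_*$,

$$\mu_0\to0,\qquad |u|\le\mu_0+Ae_0^2,\qquad |\ell(w,q)|\le C\mu_0+o(e_0).$$

Then (2.5) gives $e_0=o(\sqrt{\mu_0})$. In particular $e_0=0$ if $\mu_0=0$. Otherwise, for $z_0$ close enough to $z_*$, level $i$ is secure at time $0$, and also $3\sqrt{\mu_0}<t_0$ and $|q_0-q_*|\le\Delta_i/2$.

*One iteration.* Suppose that level $i$ is secure at time $k$ and that $c_i=q_0$. By construction, the current list satisfies $|c_{j+1}-c_j|\le\Delta_j$ for $j<j_k$. Hence $|q_k-q_*|\le3\Delta_i\le r/4$. Moreover $\nu_k\le r/(4M)$ and $\mu_k\le\mu_0$. So Theorem 4.1 applies and supplies a solution in $U$.

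For any such solution $(x,q)$ we have $t\le3\sqrt{\mu_k}$ and

$$|x-x_k|\le e_k+R\le\big((2M+2)\nu_k+\sqrt2\,\varepsilon_k\big)\sqrt{\mu_k}.$$

Together with (4.16), this shows that the iteration is accepted whenever

$$\operatorname{dist}(q_k,\Lambda)\le\Delta_{j_k}/2\qquad\text{and}\qquad M_1(\nu_k^2+\varepsilon_k^2)\le\Delta_{j_k}. \tag{4.23}$$

Now suppose that it is accepted, whether or not (4.23) holds. Write $j=j_k$ and $R_k=R$. The test (3.14) gives $p\le\Delta_j$, $\mu_kp\le\mu_{k+1}$ and $e_k\le R_k+\sqrt{\mu_{k+1}}$. Hence

$$R_k\le(M\Delta_j+\varepsilon(t))(R_k+\sqrt{\mu_{k+1}})+\varepsilon(t)\sqrt{\mu_{k+1}}.$$

By (4.21) and (4.22), $M\Delta_j+\varepsilon(t)\le1/2$, and so

$$R_k\le(2M\Delta_j+4\varepsilon(t))\sqrt{\mu_{k+1}}\le\sqrt{\mu_{k+1}}.$$

It follows that $t\le3\sqrt{\mu_{k+1}}$, and therefore

$$e_{k+1}\le R_k\le(2M\Delta_j+4\varepsilon_{k+1})\sqrt{\mu_{k+1}},\qquad \operatorname{dist}(c_{j+1},\Lambda)\le\chi(R_k). \tag{4.24}$$

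*Secure levels remain secure.* In the same situation, let $j$ be any level secure at time $k$. If $j_k=j$, then (4.21) and (4.22) imply (4.23), so the iteration is accepted. A rejection can thus occur only when $j_k>j$, and it then preserves (4.22). An acceptance preserves (4.22) as well, because $\varepsilon_{k+1}\le\varepsilon_k$ and (4.24) gives $\nu_{k+1}\le6M\Delta_{j-1}$. In both cases $c_j$ is unchanged.

By induction, level $i$ is secure at all times and the method is defined for all $k$. In particular $e_k^2\le\mu_k$. Since $\Delta_j^2\le\Delta_{j+1}$ for $j\ge1$, another induction gives

$$\mu_k\le\Delta_{j_k}. \tag{4.25}$$

*Convergence.* Among the first $k$ iterations, acceptances minus rejections equal $j_k-j_0$. Thus at least $(k-j_0)/2$ of them are accepted. It follows that $\mu_k\to0$ and $\varepsilon_k\to0$, and that $R_k\to0$ along the accepted iterations.

Suppose that iteration $k$ is accepted at level $j$, with

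$$\varepsilon_{k+1}\le\Delta_j\qquad\text{and}\qquad\chi(R_k)\le\Delta_{j+1}/2. \tag{4.26}$$

By (4.24), level $j+1$ is then secure at time $k+1$, so the method never returns to level $j$. For fixed $j$, (4.26) holds at all sufficiently late acceptances. Each level therefore has only finitely many acceptances, and the levels of the accepted iterations tend to infinity. The first acceptance at or after time $k$ has level at most $j_k$, so $j_k\to\infty$.

The ratio $\mu_k/\mu_0$ is now the product of an initial segment, of length at least $(k-j_0)/2$, of a sequence in $(0,1)$ that tends to zero. Hence $\mu_k^{1/k}\to0$.

Each entry $c_j$ is eventually constant, and $|q_k-c_j|\le2\Delta_j$ for large $k$. Thus $\{q_k\}$ is a Cauchy sequence. By (4.24) its limit belongs to $\Lambda$.

*Proof of (a).* We now have $\omega(t)=O(t)$. At the outset choose $\varphi(t)$ to be the supremum of

$$\max\{0,|w|-\kappa|\ell(w,q)|\}/|u|^{1/2}$$

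over the triples allowed in (2.5) with $0<|u|\le t$, or zero if there are none. Then $\varphi$ and $\chi$ are semialgebraic. A semialgebraic function that tends to zero as $t\downarrow0$ is bounded near zero by a positive power of $t$ [1, Section 2.6]. By (4.20), there is $\theta>0$ such that $\varepsilon_{k+1}\le\mu_k^\theta$ and $2\chi(R_k)\le\mu_k^\theta$ at all late acceptances.

Consider such an acceptance, at level $j$. There are two cases.

* If $\mu_k^\theta\le\Delta_{j+1}$, then (4.26) holds. This happens at most once for each level.
* Otherwise $\Delta_j^2\le\Delta_{j+1}<\mu_k^\theta$, so $\mu_{k+1}\le\mu_k^{1+\theta/2}$.

By (4.25), all levels visited up to time $k$ are at most $\log_2\log_2(1/\mu_k)$. Hence each case occurs $O(\log\log(1/\mu_k))$ times before time $k$. Our count of acceptances gives $k=O(\log\log(1/\mu_k))$, which proves (a).

*Proof of (b).* At the outset choose the data in (2.5) from (2.6). Then $\chi(t)=O(t)$, and (4.20) gives $\varepsilon(t)=O(t)$.

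Let iteration $k$ be an acceptance other than the first, at level $j$. The preceding acceptance had level at least $j-1$, so (4.25) gives $\mu_k\le\Delta_{j-1}^2=2^{2-j}\Delta_j$. Thus $\mu_{k+1}\le2^{2-j}\Delta_j^2$.

For large $j$ it follows that $\varepsilon_{k+1}\le\Delta_j$. Then (4.24) gives $\chi(R_k)=O(\Delta_j^2)=o(\Delta_{j+1})$. Hence (4.26) holds at every late acceptance. The next iteration then takes place at a secure level and is accepted too. Eventually $j_k-k$ is constant, and $e_k^2\le\mu_k\le\Delta_{j_k}$ proves (b). □

One need not know $U$ to select the solutions. Take $\eta$ and $\bar e$ smaller in the proof of Theorem 4.2, or $i$ larger in the proof of Theorem 4.3. Then $(x_k,q_k)$ and the solutions in $U$ stay as close to $z_*$ as we wish. For starting points sufficiently close to $z_*$, a solution nearest to $(x_k,q_k)$ is therefore always a permissible choice.

## 5. Examples

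Our first example shows that the rate in Theorem 4.2 cannot be extended to the multipliers, and cannot be raised to an order greater than one. This is so even with nondegenerate constraints and polynomial $f$ and $h$.

Let $\{\beta_k\}$ be any sequence decreasing strictly to zero, with $\beta_0\le1/8$. Define

$$\theta_k=\frac{2(\beta_k-\beta_{k+1})}{1-2\beta_k},\qquad \xi_0=1,\qquad \xi_{k+1}=-\theta_k\xi_k,\qquad s_k=(1+2\theta_k)\xi_k^2.$$

Since $0<\theta_k\le1/3$, the numbers $s_k$ decrease strictly to zero. There is thus a convex $C^1$ function $\psi$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and has $\psi'(s_k)=\beta_{k+1}$. For $x=(\xi,\eta)\in\mathbb R^2$ take

$$f(x)=(\xi,1),\qquad h(x)=(-\xi^2,\eta),\qquad Q=\operatorname{epi}\psi.$$

The solution $x_*=0$ is nondegenerate, with $q_*=(0,-1)$. The map $G$ is the identity near zero, so Theorem 2.2(a) applies. Condition (2.11) also holds.

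If $x'$ has first coordinate $\xi_k$ and $c=(\beta_k,-1)$, then $\mathrm{VI}(x',c,0)$ reduces to

$$(1-2\beta_k)\xi-2\xi_k\big(\psi'(\xi_k^2-2\xi_k\xi)-\beta_k\big)=0.$$

The left side is strictly increasing in $\xi$ and vanishes at $\xi_{k+1}$. The unmodified method therefore generates

$$x_{k+1}=(\xi_{k+1},\psi(s_k)),\qquad q_{k+1}=(\beta_{k+1},-1).$$

Tails of this sequence start arbitrarily near $z_*$, and the multipliers converge at the arbitrarily slow rate that we prescribed. For $\beta_k=1/(k+8)$ we have $\theta_k=2/((k+6)(k+9))$. Then $|x_k|\ge\exp(-O(k\log k))$, so $\{x_k\}$ has no R-order greater than one.

For a second example, keep this last choice of $\beta_k$ and append the constraint $\xi^2=0$. Now $\Lambda=\{(0,-1)\}\times\mathbb R$. The linearization of the new constraint forces the unmodified method to halve a nonzero $\xi$ at each step, so that method is not superlinear.

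There is also no Hölderian error bound. The triples

$$w=0,\qquad u=(s_k,\psi(s_k),0),\qquad q=(\beta_{k+1},-1,0)$$

belong to $\Gamma$ and have $\ell(w,q)=0$, $|u|=O(9^{-k})$ and $\operatorname{dist}(q,\Lambda)=1/(k+9)$. Nevertheless (2.11) holds at $q_*=(0,-1,0)$, so the stabilized method converges R-superlinearly.

A third example, patterned on [3, Example 4.54], shows why we allow a fractional power in (2.5). Let $Q$ be the cone of negative semidefinite $2\times2$ matrices, and take

$$f(x)=(\xi,-1),\qquad h(x)=\operatorname{diag}(\xi,\eta),\qquad x_*=0,\qquad q_*=\operatorname{diag}(0,1).$$

Condition (2.11) holds. For $s>0$ the triple

$$w=(-s^2,-s^4),\qquad u=\begin{pmatrix}0&s^3\\s^3&0\end{pmatrix},\qquad q=\begin{pmatrix}s^2&s\\s&1\end{pmatrix}$$

belongs to $\Gamma$ and has $\ell(w,q)=0$, while $|w|$ is of order $|u|^{2/3}$. Thus even the primal part of (2.6) fails. Theorem 4.3(a) still gives an R-order greater than one.

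Our results are local, and they assume exact solution of subproblems posed over $Q$ itself. We have not determined whether, for nonunique multipliers, some rule using one subproblem per iteration gives Q-superlinear convergence of $x_k$ under parabolic stability alone.

## References

1. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
2. Bonnans, J. F. (1994), Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Applied Mathematics and Optimization* 29, 161–186.
3. Bonnans, J. F. and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems*, Springer, New York.
4. Brøndsted, A. and Rockafellar, R. T. (1965), On the subdifferentiability of convex functions, *Proceedings of the American Mathematical Society* 16, 605–611.
5. Conn, A. R., Gould, N. I. M. and Toint, Ph. L. (1991), A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds, *SIAM Journal on Numerical Analysis* 28, 545–572.
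6. Facchinei, F. and Pang, J.-S. (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.
7. Fernández, D. and Solodov, M. (2010), Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, *Mathematical Programming* 125, 47–73.
8. Hager, W. W. (1999), Stabilized sequential quadratic programming, *Computational Optimization and Applications* 12, 253–273.
9. Hang, N. T. V. and Sarabi, E. (2026), Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems, arXiv:2610.13741.
10. Izmailov, A. F. and Solodov, M. V. (2012), Stabilized SQP revisited, *Mathematical Programming* 133, 93–120.
11. Lee, C.-p. and Wright, S. J. (2026), Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.
12. Minty, G. J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29, 341–346.
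13. Mohammadi, A., Mordukhovich, B. S. and Sarabi, M. E. (2020), Superlinear convergence of the sequential quadratic method in constrained optimization, *Journal of Optimization Theory and Applications* 186, 731–758.
14. Ortega, J. M. and Rheinboldt, W. C. (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.
15. Robinson, S. M. (1981), Some continuity properties of polyhedral multifunctions, *Mathematical Programming Studies* 14, 206–214.
16. Robinson, S. M. (2004), A linearization method for nondegenerate variational conditions, *Journal of Global Optimization* 28, 405–417.
17. Rockafellar, R. T. and Wets, R. J.-B. (1998), *Variational Analysis*, Springer, Berlin.
18. Wright, S. J. (1998), Superlinear convergence of a stabilized SQP method to a degenerate solution, *Computational Optimization and Applications* 11, 253–275.
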